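# Nasty Experts with an Unknown Budget: The Sharp Price of Adaptation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider prediction with K experts, one of which has zero true loss, when an adversary may alter the observed losses of each expert by a total of C. The minimax risk is known to be $\Theta(C\log K)$ when C is given, and $\tilde O(C\log K)$ is achievable when it is not. We prove that an unknown budget has an unavoidable price, and we determine this price up to absolute constants for every K. When neither K nor the horizon T is extremely large compared with the other, the best possible ratio of risk to $C+1$ is**
$$(1+o(1))\,\frac{\ln K\,\ln T}{\ln\ln K+\ln\ln T}.$$
**It is attained by an algorithm that knows neither C nor T. We also characterize, up to constants, the functions of C that a single algorithm can guarantee. Finally, for known C and long horizons, we show that the minimax risk is $(C+1)\ln K+O(C+1+\sqrt{C\ln K})$, which identifies its leading constant.**

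## I. Introduction

In prediction with expert advice [5], the losses that a learner observes are normally the losses that it pays. Papagiannis, Szpankowski and Wu [7] separated the two in their model of *nasty experts*. One of $K$ experts has zero *true* loss, but the learner sees only *noisy* losses. For each expert, the two may differ in any way, up to a total of $C$.

The main theorem of [7] places the minimax risk between $\frac12C(\log K-1)$ and $(2C+1)\log K+2C$, provided that the learner is told $C$. For unknown $C$, the same paper obtains $O(C^2+C\log K)$ with the Exponentially Weighted Average (EWA) algorithm. Sima, Papagiannis, Wu and Szpankowski [9] improved this to $\tilde O(C\log K)$.

These rates do not tell us whether a learner loses anything by not knowing $C$. We show that it does, and we find out how much.

*a) Summary of Results:* Our central result (Theorem 2) is that the optimal guarantee for an unknown budget is of order
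$$(C+1)\,\mu\ln\frac{eK}{\mu},\qquad \mu\approx\min\Big\{K,\ 1+\frac{\ln C}{\ln\ln K+\ln\ln C}\Big\}.$$
The upper and lower bounds match up to absolute constants, and their precise forms match up to a factor $1+o(1)$ whenever $\mu\to\infty$. The lower bound applies to every algorithm. In particular, the known-budget rate of [7] cannot be achieved for all budgets at once.

We then describe all possible trade-offs between small and large budgets (Theorem 3). As a consequence, no algorithm with a guarantee of the form $(C+1)\,\mathrm{polylog}(K,C)$ beats ours by more than a constant factor at even one value of $C$.

For a known budget, we close the constant-factor gap in the main theorem of [7]. The minimax risk is $(1+o(1))(C+1)\ln K$ as $K\to\infty$, uniformly in $C$ (Theorem 1).

*b) Related Work:* The closest works are [7] and [9]. Running EWA in epochs to handle an unknown budget is the approach of [9], and our adaptive algorithm follows it. Our additions are faster-growing epochs and a sharp accounting of the corruption across them. We quote [9] from its abstract, which leaves the logarithmic factors unspecified. Corollary 1 covers all polylogarithmic factors in $K$ and $C$.

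Our lower bounds borrow from [7] the device of hiding an expert's losses just before it is eliminated. They combine it with a harmonic-sum argument familiar from metrical task systems [3]. The new step is to force the learner through many such eliminations within one budget.

Our upper bounds control the Shtarkov sum [8] of the distributions played, and use the standard EWA estimates of [6]. The multiplicative update of records in Algorithm 1 is inspired by online set cover [1]. A related resource, the number of experts to which a learner subscribes, is studied in [11]. Corruption of i.i.d. expert losses is treated in [2]. Costs of an unknown budget have been found in other feedback models, including bandits [10] and pricing [4].

## II. Problem Setup

Let $K\ge2$. In round $t=1,\dots,T$, an algorithm $\mathcal A$ chooses a distribution $\hat p_t$ on $[K]$ as a function of $\tilde\ell_1,\dots,\tilde\ell_{t-1}$. It pays $\langle\hat p_t,\ell_t\rangle$ for a hidden vector $\ell_t\in[0,1]^K$, and it observes $\tilde\ell_t\in[0,1]^K$. For $C\ge0$, the pair $(\ell^T,\tilde\ell^T)$ is *$C$-admissible* if
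$$\sum_t\ell_t[k^*]=0\ \text{ for some }k^*,\qquad \sum_t|\ell_t[k]-\tilde\ell_t[k]|\le C\ \text{ for all }k.\tag{1}$$
Taking the supremum over such pairs, we define
$$\mathsf{risk}_{T,K,C}(\mathcal A):=\sup\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle,\qquad \mathsf{risk}_{K,C}(\mathcal A):=\sup_T\mathsf{risk}_{T,K,C}(\mathcal A).\tag{2}$$
The risk is nondecreasing in $C$. A pair shorter than $T$ can always be padded with zero vectors. Our lower bounds allow $\mathcal A$ to know $T$. They also cover a randomly chosen $\hat p_t$, since replacing it by its mean leaves the expected loss unchanged.

Write $\tilde L_t[k]=\sum_{s\le t}\tilde\ell_s[k]$, so that $\tilde L_T[k^*]\le C$. Write $\mathbf 1_S$ for the indicator vector of a set $S$, and $\hat p_t(S)$ for its probability. The second condition in (1) gives
$$\sum_t\langle\hat p_t,\ell_t\rangle\le\sum_t\langle\hat p_t,\tilde\ell_t\rangle+CV,\qquad V:=\sum_{k=1}^K\max_{t\le T}\hat p_t[k].\tag{3}$$
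We call $V$ the *exposure* of the algorithm.

Let $H_n=\sum_{i=1}^n1/i$, with $H_0=0$. Let $h(x)=\int_0^x ds/\lceil s\rceil$ be the piecewise linear interpolation of these numbers. For integers $m\ge1$, put
$$\Psi_K(m):=m\,h(K/m).\tag{4}$$
We use three properties of this function.

- **(P1)** $\Psi_K(m)$ is the maximum of $\sum_{j=1}^mH_{n_j}$ over nonnegative integers $n_j$ with sum $K$. The maximum is attained when the $n_j$ differ by at most one.
- **(P2)** $\Psi_K(m)$ is nondecreasing and $\Psi_K(m)/m$ is nonincreasing. Also, $\Psi_K(1)=H_K\ge3/2$, and $\Psi_K(m)=K$ for $m\ge K$.
- **(P3)** For $m\le K$,
$$\max\Big\{m,\ m\ln\Big(1+\frac Km\Big),\ \frac{mH_K}{\ln(em)}\Big\}\le\Psi_K(m)\le m\ln\frac{eK}m.$$

Property (P1) holds because $h$ is concave and is affine between consecutive integers. Property (P2) follows from (P1) and (4). For (P3), use $1/(s+1)\le1/\lceil s\rceil\le\min\{1,1/s\}$ and $h(K/m)\ge1$. In particular, these give $H_K\le h(K/m)+\ln m\le h(K/m)\ln(em)$.

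Implicit constants are absolute unless a subscript indicates otherwise.

## III. Main Results

We begin with a known budget, which is the benchmark for adaptation.

**Theorem 1.** *For all $T,K,C$,*
$$\inf_{\mathcal A}\mathsf{risk}_{T,K,C}(\mathcal A)\le(C+1)\ln K+2C+\sqrt{2C\ln K}.$$
*If $T\ge(K-1)\lceil C+1\rceil$, then every algorithm satisfies*
$$\mathsf{risk}_{T,K,C}(\mathcal A)\ge(C+1)(H_K-1).$$

For $C\ge\ln K$, the two bounds differ by only $O(C)$. Lemma 2 shows that the leading term persists on any horizon with $T/((C+1)\ln K)\to\infty$.

When the budget is unknown, one algorithm must serve for every $C$. We therefore consider
$$\rho_{T,K}:=\inf_{\mathcal A}\ \sup_{0\le C\le T}\frac{\mathsf{risk}_{T,K,C}(\mathcal A)}{C+1}.$$
Define
$$\mu_K(C):=\min\{m\in\mathbb N:\ m\ge1\text{ and either }m=K\text{ or }(mH_K)^m\ge C+1\}.\tag{5}$$
Let $\delta(\mu):=\ln(e+\ln\mu)/\ln(e\mu)$, which decreases to zero. Our central result is the following.

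**Theorem 2.** *Algorithm 2 with the schedule (9) uses neither $C$ nor $T$. For all $T,K,C$, with $\mu=\mu_K(C)$, it satisfies*
$$\mathsf{risk}_{T,K,C}\le\big(1+O(\delta(\mu))\big)\,(C+1)\,\Psi_K(\mu).$$
*Furthermore, for all $K\ge2$ and $T\ge2H_K$, with $\mu=\mu_K(T)$,*
$$\rho_{T,K}=\Theta(\Psi_K(\mu))\qquad\text{and}\qquad\Big|\frac{\rho_{T,K}}{\Psi_K(\mu)}-1\Big|=O(\delta(\mu)).$$

To make this explicit, let $K,T\to\infty$ with $\ln\ln K=o(\ln T)$ and $\ln\ln T=o(\ln K)$. Then $\mu\to\infty$, $\mu=K^{o(1)}$ and $\mu\ln(\mu H_K)\sim\ln T$. Taking logarithms gives $\ln(\mu H_K)\sim\ln\ln K+\ln\ln T$. By (P3), $\Psi_K(\mu)\sim\mu\ln K$, and so
$$\rho_{T,K}=(1+o(1))\frac{\ln K\,\ln T}{\ln\ln K+\ln\ln T}.\tag{6}$$
With a known budget, the corresponding ratio is $(1+o(1))\ln K$.

A learner might accept a larger risk at some budgets in order to do better at others. The next theorem describes all such trade-offs. Call a nondecreasing function $f:[0,\infty)\to[0,\infty)$ a *profile* if $f(C)\ge2(C+1)$ for all $C$. A profile may depend on $K$. Put
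$$x_1=0,\qquad x_{j+1}=f(x_j),\qquad N_f(C):=\#\{j:x_j\le C\}.$$

**Theorem 3.** *For every profile $f$, there is a schedule for which Algorithm 2 satisfies*
$$\mathsf{risk}_{K,C}=O\big(f(C)+(C+1)\Psi_K(N_f(C))\big)\quad\text{for all }C.$$
*Conversely, let $A\ge1$ and suppose that $\mathsf{risk}_{K,C}(\mathcal A)\le Af(C)$ for all $C$. Then*
$$\mathsf{risk}_{K,C}(\mathcal A)=\Omega\Big(\frac{(C+1)\Psi_K(N_f(C))}{\ln(2A)}\Big)\quad\text{for all }C.$$

Thus a profile $f$ can be guaranteed up to a constant factor if and only if $f(C)=\Omega\big((C+1)\Psi_K(N_f(C))\big)$. The converse holds at every budget, which gives a pointwise form of optimality for Theorem 2.

**Corollary 1.** *Let $A,q\ge1$. If $\mathsf{risk}_{K,C}(\mathcal A)\le A(C+1)\ln^q(eK(C+1))$ for all $C$, then*
$$\mathsf{risk}_{K,C}(\mathcal A)=\Omega_{A,q}\big((C+1)\Psi_K(\mu_K(C))\big)\quad\text{for every }C.$$

*a) Implications:* By (P2) and (P3), the ratio $\Psi_K(\mu)/H_K$ lies between $\mu/\ln(e\mu)$ and $\mu$. Hence, as $K$ grows, adaptation costs only a constant factor exactly when $T\le(\ln K)^{O(1)}$. At the other extreme, once $T\ge(KH_K)^K$, we have $\rho_{T,K}=\Theta(K)$. The logarithmic dependence on $K$ is then lost entirely.

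For the example $C=K=\sqrt T$ of [7], the known-budget risk is asymptotic to $\frac12\sqrt T\ln T$. Our adaptive guarantee is asymptotic to $\sqrt T\ln^2T/(8\ln\ln T)$.

## IV. Proof of Theorem 1

By (3), raising an expert's probability above its previous record has a cost, while returning to an earlier level is free. Algorithm 1 therefore slows the EWA update only when a record is broken.

**Algorithm 1** EWA with a record penalty

> **Input:** budget $C$ and learning rate $\eta>0$. Set $\beta=C(1-e^{-\eta})$ and $\hat p_1[k]=M_1[k]=1/K$.
>
> **In round $t$:** play $\hat p_t$ and observe $\tilde\ell_t$. Find $\theta_t\in\mathbb R$ and a distribution $\hat p_{t+1}$ such that, with $M_{t+1}[k]=\max\{M_t[k],\hat p_{t+1}[k]\}$,
> $$\hat p_{t+1}[k]\,M_{t+1}[k]^\beta=\hat p_t[k]\,M_t[k]^\beta\,e^{\theta_t-\eta\tilde\ell_t[k]}\quad\text{for all }k.\tag{7}$$

The update is well defined. The map $x\mapsto x\max\{M_t[k],x\}^\beta$ is a continuous increasing bijection of $(0,\infty)$. Each $\theta_t$ therefore determines positive coordinates, and their sum increases continuously from $0$ to $\infty$ with $\theta_t$.

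**Lemma 1.** *With $\eta=\ln(1+u)$ and $u>0$, Algorithm 1 satisfies*
$$\mathsf{risk}_{T,K,C}\le(C+1)\ln K+2C+\frac{uC}2+\frac{\ln K}u.$$

*Proof.* Divide (7) by $M_t[k]^\beta$ and sum over $k$. Since $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$,
$$\ln\sum_k\hat p_{t+1}[k]\Big(\frac{M_{t+1}[k]}{M_t[k]}\Big)^\beta\le\theta_t-(1-e^{-\eta})\langle\hat p_t,\tilde\ell_t\rangle.$$
Whenever $M_{t+1}[k]>M_t[k]$, we have $\hat p_{t+1}[k]=M_{t+1}[k]$. By Jensen's inequality, the left side is therefore at least
$$\beta\sum_kM_{t+1}[k]\ln\frac{M_{t+1}[k]}{M_t[k]}\ge\beta\sum_k\big(M_{t+1}[k]-M_t[k]\big).$$
Summing over $t$ gives
$$(1-e^{-\eta})\Big(\sum_t\langle\hat p_t,\tilde\ell_t\rangle+C(V-1)\Big)\le\sum_t\theta_t.$$

Next, iterate (7) for $k^*$. Since $\hat p_{T+1}[k^*]M_{T+1}[k^*]^\beta\le1$, we obtain $\sum_t\theta_t\le(1+\beta)\ln K+\eta C$. By (3), the true loss is at most
$$C+C\ln K+\frac{\eta C+\ln K}{1-e^{-\eta}}.$$
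The lemma follows from $1/(1-e^{-\eta})=1+1/u$ and $\eta\le\sinh\eta=(1-e^{-\eta})(1+u/2)$. □

Our lower bounds shrink a set of experts in stages. Fix $\epsilon\in(0,1/2]$. From a set of size $s$, we remove $q=\lceil\epsilon s\rceil$ experts. Then $q<s$ whenever $s\ge2$, and $s-q+1>(1-\epsilon)s$. Hence
$$\epsilon\le\frac qs\le H_s-H_{s-q}\le\frac{q}{(1-\epsilon)s}.\tag{8}$$
In particular, a set of size $n$ is exhausted in at most $H_n/\epsilon$ stages, and the last stage has $s=1$.

**Lemma 2.** *Every algorithm has $\mathsf{risk}_{T,K,C}\ge(C+1)(H_K-1)$ if $T\ge(K-1)\lceil C+1\rceil$. It has $\mathsf{risk}_{T,K,C}\ge(1-\epsilon)(C+1)(H_K-1)$ if $T\ge\lceil C+1\rceil H_K/\epsilon$.*

*Proof.* Start with $S=[K]$. While $s=|S|\ge2$, run a stage of $\lceil C\rceil+1$ rounds. Give its rounds weights $\alpha_t\in[0,1]$, where the last weight is $1$ and the others sum to $C$.

In every round but the last, reveal $\tilde\ell_t=\mathbf 1_{S^c}$. This determines all the distributions $\hat p_t$ of the stage. Let $Q\subset S$ be a set of size $q$ that maximizes $\sum_t\alpha_t\hat p_t(Q)$. Set $\ell_t=\mathbf 1_{S^c}+\alpha_t\mathbf 1_Q$ throughout the stage. In the last round, reveal $\tilde\ell_t=\ell_t$, and then remove $Q$ from $S$.

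The final survivor has zero true and noisy loss, and every other expert has total discrepancy $C$. The pair is thus $C$-admissible. By averaging over $Q$, a stage costs the learner at least
$$\sum_t\alpha_t\Big(\hat p_t(S^c)+\frac qs\hat p_t(S)\Big)\ge(C+1)\frac qs.$$
Taking $q=1$ proves the first claim. Taking $q=\lceil\epsilon s\rceil$ and using (8) proves the second. □

Theorem 1 follows from Lemmas 1 and 2. In Lemma 1, take $u=\sqrt{2\ln K/C}$ if $C>0$, and let $u\to\infty$ if $C=0$.

## V. Proof of Theorem 2

We start with the upper bound. The algorithm combines exponential weights with elimination. It raises the elimination threshold whenever no expert is left, and it never resets the cumulative losses.

**Algorithm 2** Truncated EWA in epochs

> **Input:** an unbounded sequence of thresholds $b_j>0$, and numbers $\lambda_j\ge1$, for $j\ge1$. Set $a_j=H_K/\lambda_j$ and $\eta_j=a_j/b_j$.
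>
> **In round $t$:** let $j$ be the least index with $\min_k\tilde L_{t-1}[k]\le b_j$. Set
> $$w_t[k]=e^{-\eta_j\tilde L_{t-1}[k]}\,1\{\tilde L_{t-1}[k]\le b_j\},\qquad W_t=\sum_kw_t[k].$$
> Play $\hat p_t=w_t/W_t$ and observe $\tilde\ell_t$.

The index $j$ never decreases. The rounds with a given index form an interval $I_j$, which we call *epoch $j$*. Within it, each weight is nonincreasing and lies in $\{0\}\cup[e^{-a_j},1]$.

The next lemma bounds the exposure of an arbitrary subset of experts. This lets us charge each expert in only one epoch.

**Lemma 3.** *For every nonempty epoch $j$ and every $G\subseteq[K]$,*
$$\sum_{k\in G}\max_{t\in I_j}\hat p_t[k]\le H_{|G|}+a_j.$$

*Proof.* Discard the experts whose maximum is zero, and suppose that $n\ge1$ remain. List them as $k_1,\dots,k_n$, so that their maxima occur at times $t_1\ge\dots\ge t_n$. Let $v_i=w_{t_i}[k_i]\in[e^{-a_j},1]$. Weights do not increase, so $W_{t_i}\ge v_1+\dots+v_i$. Define
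$$y_i=a_j+\ln\frac{v_1+\dots+v_i}{i}\in[0,a_j].$$
For $i\ge2$, the inequality $e^x\ge1+x$ gives
$$\hat p_{t_i}[k_i]\le\frac{v_i}{v_1+\dots+v_i}=1-\frac{i-1}ie^{y_{i-1}-y_i}\le\frac1i+\frac{i-1}i(y_i-y_{i-1}).$$
The term $i=1$ is at most $1$. Summation by parts now yields
$$\sum_{i=1}^n\hat p_{t_i}[k_i]\le H_n+\frac{n-1}ny_n-\sum_{i=1}^{n-1}\frac{y_i}{i(i+1)}\le H_n+a_j.\qquad\square$$

**Lemma 4.** *If $b_m\ge C$, then Algorithm 2 satisfies*
$$\mathsf{risk}_{K,C}\le C\min\Big\{K,\ \Psi_K(m)+H_K\sum_{j\le m}\frac1{\lambda_j}\Big\}+3mH_K+2\sum_{j\le m}\lambda_jb_j.$$

*Proof.* Since $\tilde L_T[k^*]\le b_m$, only epochs $1,\dots,m$ can occur. Assign each expert to one epoch in which its largest probability is attained. Lemma 3 and (P1) give $V\le\Psi_K(m)+\sum_{j\le m}a_j$. Trivially, $V\le K$ as well.

We next bound the noisy loss. If $t$ and $t+1$ both belong to $I_j$, then
$$W_{t+1}\le\sum_kw_t[k]e^{-\eta_j\tilde\ell_t[k]}\le W_t\exp\big(-(1-e^{-\eta_j})\langle\hat p_t,\tilde\ell_t\rangle\big).$$
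Throughout the epoch, $e^{-a_j}\le W_t\le K$. Its last round costs at most $1$. Using $1/(1-e^{-\eta})\le1+1/\eta$ and $\ln K\le H_K$, the noisy loss of the epoch is at most
$$1+\Big(1+\frac{b_j}{a_j}\Big)(H_K+a_j)=1+H_K+a_j+\lambda_jb_j+b_j\le3H_K+2\lambda_jb_j.$$
Now apply (3). □

The term $\Psi_K(m)$ favors few epochs, while the last term limits how far $b_m$ may exceed $C$. The following schedule balances them. With $\bar j=\min\{j,K\}$, let
$$\lambda_j=\ln^2(e\bar j),\qquad b_0=1,\qquad b_j=\Big(2+\frac{\bar jH_K}{\lambda_j^2}\Big)b_{j-1}.\tag{9}$$

**Lemma 5.** *For every integer $\mu$ with $\mu_K(C)\le\mu\le K$, the schedule (9) gives*
$$\mathsf{risk}_{K,C}\le\big(1+O(\delta(\mu))\big)(C+1)\Psi_K(\mu).$$

*Proof.* Let $m\ge1$ be the least index with $b_m\ge C+1$, and let $n=\min\{m,K\}$. The thresholds at least double at each step. Hence $m\le2^{m-1}\le b_{m-1}\le C+1$, and
$$\sum_{j\le m}\lambda_jb_j\le2\lambda_nb_m\le2(C+1)\Big(2\lambda_n+\frac{nH_K}{\lambda_n}\Big).$$
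If $m\le K$, then $\sum_{j\le m}1/\lambda_j=O(n/\lambda_n)$, as is seen by splitting the sum at $\sqrt n$. If $m>K$, the minimum in Lemma 4 is at most $K=\Psi_K(n)$. Both $H_K$ and $\lambda_n$ are $O(nH_K/\lambda_n)$. In either case, Lemma 4 gives
$$\frac{\mathsf{risk}_{K,C}}{C+1}\le\Psi_K(n)+O\Big(\frac{nH_K}{\lambda_n}\Big).$$

Let $N=\max\{n,\mu\}\le K$. We have $n/\lambda_n=O(N/\lambda_N)$, and (P3) gives $NH_K/\lambda_N\le\Psi_K(N)/\ln(eN)$. By (P2),
$$\frac{\mathsf{risk}_{K,C}}{C+1}\le\big(1+O(\delta(\mu))\big)\Psi_K(N)\le\big(1+O(\delta(\mu))\big)\frac N\mu\Psi_K(\mu).$$

It remains to show that $n/\mu\le1+O(\delta(\mu))$ when $n>\mu$. In that case $\mu<K$, so (5) gives $C+1\le(\mu H_K)^\mu$. Using $(n-1)!\ge(n/e)^{n-1}$, we obtain
$$(nH_K)^\mu\ge C+1\ge b_{n-1}\ge(n-1)!\Big(\frac{H_K}{\lambda_n^2}\Big)^{n-1}\ge\Big(\frac{nH_K}{e\lambda_n^2}\Big)^{n-1}.$$
Taking logarithms,
$$\frac\mu n\ge\Big(1-\frac1n\Big)\Big(1-\frac{1+4\ln\ln(en)}{\ln(nH_K)}\Big)\ge1-O(\delta(n)).$$
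Since $\delta(n)\le\delta(\mu)$, this proves the claim for $n$ above an absolute constant $n_0$. For $n\le n_0$, the claim holds because $n/\mu\le n_0$ and $\delta(\mu)\ge\delta(n_0)$. □

We turn to the lower bound. An algorithm that performs well at small budgets must follow the experts that currently look best. Nature uses this to lead it through several disjoint groups. Within each group, Nature hides true losses in rounds where all the noisy losses are zero.

**Lemma 6.** *Let $\epsilon\in(0,1/2]$, let $D\ge1$ and $1\le m\le K$ be integers, and let $T\ge3D\Psi_K(m)/\epsilon$. For any algorithm, write $r(c)=\mathsf{risk}_{T,K,c}$ and define*
$$c_1=0,\qquad c_{j+1}=c_j+\lfloor r(c_j)/\epsilon\rfloor.$$
*If $c_m\le D$, then $r(D)\ge(1-\epsilon)^2D\,(\Psi_K(m)-1)$.*

*Proof.* Write $\Psi=\Psi_K(m)$. We may assume that $r(D)<D\Psi$. By (P1), we can partition $[K]$ into nonempty groups $G_1,\dots,G_m$ with $\sum_jH_{|G_j|}=\Psi$.

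*The noisy losses.* There are $m$ phases. Phase $j$ starts with $S=G_j$ and ends when $S$ is empty. Each round is of one of two types:

- If $\hat p_t(S)<1-\epsilon$, the round is *loud*, and $\tilde\ell_t=\mathbf 1_{S^c}$.
- Otherwise the round is *quiet*, and $\tilde\ell_t=0$.

A phase is divided into stages, each ending with its $D$-th quiet round. At the end of a stage, we remove from $S$ the $q=\lceil\epsilon|S|\rceil$ experts with the largest total probability over the quiet rounds of that stage. We stop after phase $m$ or after round $T$, whichever comes first. Since $\hat p_t$ depends only on earlier noisy losses, this defines a fixed sequence.

*Counting the loud rounds.* We claim that phase $j$ has at most $\lfloor r(c_j)/\epsilon\rfloor$ loud rounds. By induction, at most $c_j$ loud rounds precede it. Let $t$ be the last round played in phase $j$, and let $k$ belong to $S$ in that round. Then $k$ belongs to $S$ throughout the phase, so $\tilde L_t[k]\le c_j$.

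Consider auxiliary true losses on rounds $1,\dots,t$ that are zero for $k$ and equal the noisy losses for all other experts. The resulting pair is $c_j$-admissible. On this pair, every loud round of phase $j$ costs more than $\epsilon$, while the total cost is at most $r(c_j)$. This proves the claim.

The total number of loud rounds is therefore at most
$$c_m+r(c_m)/\epsilon\le D+r(D)/\epsilon<2D\Psi/\epsilon.$$
By (8), there are at most $D\Psi/\epsilon$ quiet rounds. Hence fewer than $T$ rounds are played, and all $m$ phases are completed.

*The true losses.* In the final stage of phase $m$, the set $S$ consists of one expert $k^*$. Set $\ell_t[k^*]=0$ for all $t$. For $k\ne k^*$, set $\ell_t[k]=1$ in the $D$ quiet rounds of the stage that removes $k$, and set $\ell_t[k]=\tilde\ell_t[k]$ in all other rounds. The discrepancy of $k^*$ is at most $c_m\le D$, and that of every other expert is $D$. The pair is thus $D$-admissible.

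Consider any stage other than this final one, with $|S|=s$. Over its quiet rounds, $S$ receives total probability at least $(1-\epsilon)D$. The removed experts receive at least a fraction $q/s$ of it. By (8), the stage costs at least
$$(1-\epsilon)D\,\frac qs\ge(1-\epsilon)^2D\,(H_s-H_{s-q}).$$
Over all stages, the differences $H_s-H_{s-q}$ sum to $\Psi$. The omitted stage contributes $1$ to this sum. □

**Lemma 7.** *Let $T\ge2H_K$ and $\mu=\mu_K(T)$. Then*
$$\rho_{T,K}\ge\max\Big\{\frac1{6\mu},\ 1-O(\delta(\mu))\Big\}\Psi_K(\mu).$$

*Proof.* Fix an algorithm, let $r$ be as in Lemma 6, and put $\rho=\sup_{C\le T}r(C)/(C+1)$. Since $r$ is constant on $[T,\infty)$, we have $r(C)\le\rho(C+1)$ for all $C$. Lemma 2 with $C=0$ and $\epsilon=1/2$ gives
$$\rho\ge\frac{H_K-1}2\ge\frac{H_K}6\ge\frac{\Psi_K(\mu)}{6\mu}.$$

For the other bound, we may assume that $\mu$ exceeds a large absolute constant and that $\rho\le\Psi_K(\mu)$. Set
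$$\epsilon=\frac1{\ln\mu},\qquad z=\mu H_K,\qquad g=\frac{6z}\epsilon,\qquad m=\Big\lfloor(\mu-1)\frac{\ln(z/2)}{\ln g}\Big\rfloor,\qquad D=\lfloor g^{m-1}\rfloor.$$
Since $\ln g-\ln(z/2)=\ln(12\ln\mu)$ and $g\ge\mu$, we have $(1-O(\delta(\mu)))\mu\le m\le\mu$. In particular, $2\le m\le K$ and $D\ge\mu$.

We now check the hypotheses of Lemma 6. The minimality in (5) gives $T+1>((\mu-1)H_K)^{\mu-1}$. Together with $\Psi_K(m)\le z$, this implies
$$T\ge(z/2)^{\mu-1}\ge g^m\ge3D\Psi_K(m)/\epsilon.$$
Moreover, $\rho\le z$ implies $c_{j+1}+1\le(1+z/\epsilon)(c_j+1)\le g(c_j+1)$. Hence $c_m\le g^{m-1}-1\le D$.

Lemma 6, (P2) and $\Psi_K(\mu)\ge\mu$ now yield
$$\rho\ge\frac{r(D)}{D+1}\ge(1-\epsilon)^2\frac D{D+1}\Big(\frac m\mu\Psi_K(\mu)-1\Big)\ge\big(1-O(\delta(\mu))\big)\Psi_K(\mu).\qquad\square$$

Lemma 5 with $\mu=\mu_K(C)$ proves the first part of Theorem 2. The same lemma with $\mu=\mu_K(T)$ bounds $\rho_{T,K}$ from above, and Lemma 7 bounds it from below. The maximum in Lemma 7 is at least a positive absolute constant, so both statements about $\rho_{T,K}$ follow.

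## VI. Proof of Theorem 3

Fix a profile $f$ and a budget $C$, and write $N=N_f(C)$. Then
$$x_N\le C<x_{N+1}\le f(C).$$
Since $x_{j+1}\ge2(x_j+1)$, we also have $N\le C+1$ and $\sum_{j\le N}x_j\le2C$.

For the upper bound, we use two epochs for each iterate of $f$.

**Lemma 8.** *Let $\kappa_i=\ln(e\min\{i,K\})$, and take*
$$\lambda_{2i-1}=\lambda_{2i}=\kappa_i,\qquad b_{2i-1}=x_{i+1}/\kappa_i,\qquad b_{2i}=x_{i+1}.$$
*Then Algorithm 2 has $\mathsf{risk}_{K,C}=O\big(f(C)+(C+1)\Psi_K(N)\big)$.*

*Proof.* Apply Lemma 4 with $m=2N-1$ if $b_{2N-1}\ge C$, and with $m=2N$ otherwise. We bound its three terms in turn.

If $N>K$, the minimum is at most $K=\Psi_K(N)$. If $N\le K$, then $\Psi_K(m)\le2\Psi_K(N)$ by (P2), and (P3) gives
$$H_K\sum_{j\le m}\frac1{\lambda_j}=O\Big(\frac{NH_K}{\kappa_N}\Big)=O(\Psi_K(N)).$$

The second term satisfies $3mH_K\le6(C+1)\Psi_K(N)$.

In $\sum_{j\le m}\lambda_jb_j$, the first $2N-2$ epochs contribute at most $4\kappa_NC$. Epoch $2N-1$ contributes $x_{N+1}\le f(C)$. Epoch $2N$ is included only if $x_{N+1}<\kappa_NC$, and it then contributes at most $\kappa_N^2C$. Finally, $\kappa_N\le\kappa_N^2=O(\min\{N,K\})=O(\Psi_K(N))$. □

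**Lemma 9.** *Suppose that $\mathsf{risk}_{K,c}(\mathcal A)\le Af(c)$ for all $c$, and let $s=1+\lceil\log_2(3A)\rceil$. Then*
$$\mathsf{risk}_{K,C}(\mathcal A)\ge\frac{(C+1)\Psi_K(N)}{36s}.$$

*Proof.* If $C<1$, then $N=1$ and Lemma 2 suffices. Otherwise, we apply Lemma 6 with $\epsilon=1/2$, a sufficiently large $T$, and
$$D=\lfloor C\rfloor\ge\frac{C+1}3,\qquad m=\min\{K,\lceil N/s\rceil\}.$$
The $s$-fold iterate of $f$ satisfies $f^{\circ s}(y)\ge2^{s-1}f(y)\ge3Af(y)$. Hence
$$c_{j+1}\le c_j+2Af(c_j)\le f^{\circ s}(c_j).$$
By monotonicity, $c_m\le x_{1+s(m-1)}\le x_N\le C$. As $c_m$ is an integer, $c_m\le D$.

Lemma 6 thus gives a risk of at least $\frac14D(\Psi_K(m)-1)\ge D\Psi_K(m)/12$. By (P2), $\Psi_K(m)=\Psi_K(\lceil N/s\rceil)\ge\Psi_K(N)/s$. □

Lemmas 8 and 9 together prove Theorem 3.

*Proof of Corollary 1.* Take $f(c)=2(c+1)\ln^q(eK(c+1))$ and $\mu=\mu_K(C)$. By Theorem 3 and (P2), it suffices to show that $N_f(C)=\Omega_q(\mu)$. We may assume that $\mu\ge2$.

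Put $y=(\mu-1)H_K\ge3/2$ and $C'=y^{\mu-1}-1$. By (5), $C'<C$. Also,
$$\ln(eK(C'+1))\le1+H_K+(\mu-1)\ln y\le3y^2\le y^5.$$
For $x\le C'$, it follows that $f(x)+1\le y^{3+5q}(x+1)$. With $N'=N_f(C')$, we obtain
$$y^{\mu-1}<x_{N'+1}+1\le y^{(3+5q)N'}.$$
Therefore $N_f(C)\ge N'>(\mu-1)/(3+5q)$. □

When $\mu_K(T)$ stays bounded, Theorem 2 determines $\rho_{T,K}$ only up to a constant factor.

**Problem 1** (Open Problem)**.** *What is the leading constant of $\rho_{T,K}$ when $T$ is polylogarithmic in $K$? For fixed $K$, what is the exact limit of $\rho_{T,K}$ as $T\to\infty$?*
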